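# Adaptive Submodular Bandits with Correlated Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *correlated adaptive submodular bandits* (cASB). In each episode the learner sequentially selects up to $k$ actions, each of which returns one of $q$ feedback symbols, and then collects an adaptive monotone submodular utility. The joint distribution of the feedbacks is unknown. The greedy policy is $1-1/e$ approximately optimal, and it is known to be learnable with polynomial regret when the feedbacks are independent. We show that without independence, learning any fixed approximation ratio $\alpha\le 1-1/e$ takes $q^{\Theta(k)}$ episodes, even when the feedback is binary. For $q\ge3$ we determine the exponent as a function of $\alpha$ up to a factor $O(\log(1/\alpha))$. For large $q$ and small $\alpha$, the number of episodes is $q^{(1+o(1))\alpha k}$. The upper bounds are achieved by *Truncated Myopic Learning* (TruML), which estimates only one-step gains. The lower bounds hold even if the feedbacks of all actions are revealed after every episode.

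## 1 Introduction

Sensor placement, active learning and viral marketing all require choosing actions one after another, in response to what the earlier actions have revealed. Adaptive submodularity (Golovin and Krause, 2011) is a standard tool for such problems. If the expected gain of an action never increases as observations accumulate, then the greedy policy obtains a $1-1/e$ fraction of the optimal utility. This guarantee allows correlated observations, but the greedy policy needs their joint distribution, called the *prior*.

In many applications the prior must be learned. For instance, a clinic finds out how its test results depend on each other only by screening patients. Gabillon et al. (2013) learn the greedy policy efficiently when the feedbacks are independent. Tekin and van der Schaar (2015) observe that a myopic policy can be learned in an episodic problem without estimating transitions or planning: it suffices to estimate the one-step gain of each action in each visited state. Their regret is polynomial in the number of states, which in adaptive submodular maximization is exponential in $k$.

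To our knowledge, it has remained open whether adaptive submodularity by itself makes a good policy learnable in polynomially many episodes. There is reason to hope so, since it ties together the gains of different states, and polynomial regret is achievable in the non-adaptive problem (Streeter and Golovin, 2008). We answer the question negatively and quantify what can be learned. Our results are the following.

- We turn the one-step principle of Tekin and van der Schaar into an algorithm that learns the ratio $\alpha$ in $q^{k\log(1/(1-\alpha))}$ episodes, up to polynomial factors. It needs no independence or gap assumptions.
- We prove that for large $q$ every learner needs $(q/2)^{\alpha k-6}$ episodes, even when the utility is a known matroid rank function.
- We construct hard instances for every $q\ge2$. With polynomially many episodes, the best achievable ratio is $O(\log^2k/k)$ for $q\ge3$ and $O((\log^2k/k)^{1/3})$ for $q=2$.

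Section 2 sets up the problem, Section 3 describes the algorithm, and Section 4 states the bounds. Section 5 works through an example. Earlier work is discussed in Section 6, and Section 7 concludes. The proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Notation

We write $[t]=\{1,\dots,t\}$ and $y^+=\max(y,0)$, and use $\mathrm I(\cdot)$ for indicators. Logarithms without a base are natural.

### 2.2 Problem Description

There is a set $\mathcal A$ of $K$ actions, a set $\mathcal F$ of $q\ge2$ feedback symbols, and a budget $k\le K$. At the start of episode $\rho$, a hidden *realization* $\boldsymbol s^\rho\in\mathcal F^{\mathcal A}$ is drawn from a prior $P$, independently of the past. Selecting action $a$ reveals $s^\rho_a$. After selecting a set $\mathcal E^\rho$ of at most $k$ distinct actions, the learner stops and collects the utility $h(\mathcal E^\rho,\boldsymbol s^\rho)$. It then observes the utility of each prefix of its action sequence.

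The utility is nonnegative, $h(\emptyset,\boldsymbol s)=0$, and adding one action changes it by at most $1$. Unless stated otherwise, the learner knows neither $P$ nor $h$.

A *state* $x$ is the set of action-feedback pairs observed so far in an episode, and $\mathrm{dom}(x)$ is its set of actions. We write $\boldsymbol s\sim x$ if $\boldsymbol s$ is consistent with $x$, and call $x$ *feasible* if $P(\boldsymbol s\sim x)>0$. The *gain* of $a\notin\mathrm{dom}(x)$ in a feasible state $x$ is
$$g_{x,a}:=\mathrm E\big[h(\mathrm{dom}(x)\cup\{a\},\boldsymbol s)-h(\mathrm{dom}(x),\boldsymbol s)\,\big|\,\boldsymbol s\sim x\big].$$
By the tower property, the expected utility of a policy is the expected sum of the gains along its path. An *instance* of cASB is a pair $(P,h)$ that is adaptive monotone and adaptive submodular, in the following sense.

**Assumption 1.** For all feasible $x\subseteq x'$ and all $a\notin\mathrm{dom}(x')$, we have $0\le g_{x',a}\le g_{x,a}$.

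### 2.3 The Benchmark

Let $\mathrm{OPT}$ be the largest expected utility of a policy that knows $(P,h)$, and let $g^*_x=\max_a g_{x,a}$. Under Assumption 1,
$$0\le g_{x,a}\le g^*_\emptyset\le\mathrm{OPT}\le k. \tag{1}$$
The greedy policy selects an action with gain $g^*_x$ in every state $x$. The following form of its guarantee allows errors and early stopping. The argument is due to Golovin and Krause (2011).

**Lemma 1.** Suppose that a deterministic policy selects $m\le k$ actions, and that in every state $x$ it visits, its action has gain at least $g^*_x-\epsilon$. Then its expected utility is at least $(1-(1-1/k)^m)\,\mathrm{OPT}-m\epsilon$.

### 2.4 Definition of the Regret

For $\alpha\in(0,1]$, the $\alpha$-regret after $n$ episodes is
$$R_\alpha(n):=\alpha n\,\mathrm{OPT}-\mathrm E\sum_{\rho=1}^n h(\mathcal E^\rho,\boldsymbol s^\rho).$$
The *learning time* $N_\alpha$ is the least $n\ge1$ for which some learner has $R_\alpha(n)\le n$ on every instance with the given $K$, $q$ and $k$. Thus, the learner may fall short of $\alpha\,\mathrm{OPT}$ by one unit per episode.

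A regret bound of the form $\mathrm{poly}(K,q,k)\,n^{1-c}$, with $c>0$ fixed, would make $N_\alpha$ polynomial. Replacing the unit tolerance by $\epsilon<1$ preserves our lower bounds and multiplies our upper bound by $\tilde O(\epsilon^{-2})$.

## 3 A Learning Algorithm for cASB

*Truncated Myopic Learning* (TruML) is given in Algorithm 1. Like FeedBAL (Tekin and van der Schaar, 2015), it keeps sample means of one-step gains in the states it visits. It differs in two ways. It stops after $m$ steps, and it commits to one action in a state before learning anything about the successors of that state. Commitment leaves at most $q$ successors per state, regardless of $K$.

> **Algorithm 1: TruML**
>
> **Input:** depth $m\in[k]$, sample size $b\ge1$. Initially no state is committed.
>
> In each episode:
> 1. Set $x=\emptyset$.
> 2. While $|x|<m$ and $x$ is committed, select its committed action and add the observed pair to $x$.
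> 3. If $|x|=m$, stop.
> 4. Otherwise, *explore*:
>    - Select an action $a\notin\mathrm{dom}(x)$ with the fewest samples at $x$, and stop.
>    - Store the utility increment of this last action as a sample for $(x,a)$.
>    - If every action outside $\mathrm{dom}(x)$ now has $b$ samples at $x$, commit $x$ to an action with the largest sample mean.

Let $M$ be a known upper bound on the support size of $P$, where $M=\infty$ is allowed. We set
$$Z=\sum_{t=0}^{m-1}\min(q^t,M),\qquad b=\Big\lfloor\frac{n}{8k^2KZ}\Big\rfloor .$$
If $b=0$, the learner stops immediately in every episode.

## 4 Performance Bounds for cASB

We begin with the regret of TruML.

**Theorem 1.** Let $\alpha\le1-1/e$ and $m=\lceil k\log\frac1{1-\alpha}\rceil$. For every instance and every $n\ge2$, TruML satisfies
$$R_\alpha(n)\le17\,mk\sqrt{KZn\log n}.$$
Consequently, $N_\alpha=O(B\log B)$, where $B=2k^4K\,q^{\,k\log(1/(1-\alpha))}$.

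The remaining results show that no learner does substantially better. They all hold for a more powerful learner, which sees its utility after every step and the whole of $\boldsymbol s^\rho$ at the end of episode $\rho$.

Distinguish one symbol $\star\in\mathcal F$, and call the other $q-1$ symbols *ordinary*. For an integer $d\ge1$, let
$$h_d(\mathcal E,\boldsymbol s)=|\{a\in\mathcal E:s_a=\star\}|+\min\big(d,\ |\{a\in\mathcal E:s_a\ne\star\}|\big).$$
For each $\boldsymbol s$, this is the rank function of a partition matroid. Until $d$ ordinary symbols have been seen, every action pays $1$. The feedback can therefore disclose the locations of the stars during this period without raising any gain. We arrange for it to do so through a table that is too large to learn.

**Lemma 2.** Let $p\in(0,1]$ and $K\ge2k/p$. Suppose that there are $M$ words of length $K$ over the ordinary symbols, any two of which agree in fewer than $d$ positions. Then, for every learner and every $n$, there is a prior $P$ with support size at most $M$ such that $(P,h_d)$ is an instance and
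$$R_\alpha(n)/n\ \ge\ \alpha k-d-pk-kn/M-1/2.$$

Standard codes now give the first lower bound.

**Theorem 2.** Let $\alpha k\ge11$. The following hold even if the learner knows the utility.

(i) If $K\ge2k^2$ and $q\ge4k^2$, then $N_\alpha>(q/2)^{\alpha k-6}$.

(ii) If $K\ge9k/\alpha$, then $N_\alpha>\frac\alpha4\big(\alpha^2(q-1)/100\big)^{\alpha k/4}$.

For example, part (ii) is exponential in $k$ when $\alpha=1-1/e$ and $q=256$.

Lemma 2 does not give comparable results for very small alphabets. Any large set of binary words contains two that agree in about half of the positions, so long sequences of observations can leave the realization ambiguous. Resolving the ambiguity can then raise the probability of a star, which violates Assumption 1. The next construction repairs this by also paying for the elimination of candidate realizations.

Consider a table with $M$ rows in $\mathcal F^{\mathcal A}$, and let $P$ be the law of a uniformly chosen row. Let $v(x)$ be the number of rows consistent with $x$, counted with multiplicity, and let $\sigma(x)$ be the number of stars in $x$. For integers $\ell\ge1$ and $L\ge2$, call the table *$(\ell,L)$-regular* if $v(x)\le L$ whenever $|x|\ge\ell$. Define
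$$\gamma_t=\min\Big(1,\frac{(t-\ell)^+}{\ell}\Big),\qquad
w_t=\begin{cases}4L,&t<\ell,\\ 2L(2\ell-t)^+/\ell,&t\ge\ell,\end{cases}$$
$$\varphi(x)=\sigma(x)+L-\min(v(x),L),\qquad r(x)=\sum_{t=0}^{|x|-1}w_t+\gamma_{|x|}\,\varphi(x). \tag{2}$$
The factor $\gamma_t$ switches $\varphi$ on only after few rows remain. The decrease of $w_t$ offsets the resulting increase in the gains.

**Lemma 3.** For every table and every feasible $x$, we have $0\le r(x)\le\sigma(x)+7L\ell$. If the table is $(\ell,L)$-regular, then $P$ and $h(\mathcal E,\boldsymbol s):=r(\boldsymbol s|_{\mathcal E})/(4L)$ form an instance.

Applying Lemma 3 to a random table gives a bound for every alphabet.

**Theorem 3.** Let $q\ge2$ and $K\ge17k/\alpha$. Put
$$p=\frac\alpha8,\qquad\Lambda=\log\frac1p,\qquad\eta=\min\Big(\Lambda,\ \log\frac{q-1}{1-p}\Big),\qquad\Gamma=\frac{pk\eta^2}{2400\,\Lambda}.$$
If $\Gamma\ge\Lambda$, then $N_\alpha>e^\Gamma$.

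For $q=2$, $\Gamma$ is of order $\alpha^3k/\log(8/\alpha)$. For $q=3$, it is of order $\alpha k/\log(8/\alpha)$. Requiring $\Gamma$ to be a large multiple of $\log k$ gives the limits on polynomially many episodes stated in Section 1. The three theorems combine as follows.

**Corollary 1.** Let $k\to\infty$, $\alpha\le1-1/e$ and $17k/\alpha\le K\le k^{O(1)}$.

(i) For fixed $\alpha$, $N_\alpha=q^{\Theta(k)}$, uniformly in $q\ge2$.

(ii) There are constants $c,C>0$ such that, for $q\ge3$ and $\alpha k\ge C\log^2k$,
$$\frac{c\,\alpha k}{\log(8/\alpha)}\le\log_qN_\alpha\le C\alpha k.$$

(iii) If $K\ge2k^2$, $q\ge4k^2$, $\alpha\to0$ and $\alpha k\to\infty$, then $\log_qN_\alpha=(1+o(1))\alpha k$.

**Remark 1.** For priors supported on at most $M$ realizations, $Z\le kM$. TruML then learns the ratio $1-1/e$ in $\tilde O(k^5KM)$ episodes, whatever the correlations are. The linear dependence on $M$ is necessary: for any $M$ up to the size of the code in Theorem 2(ii), its proof applied to $M$ codewords gives the lower bound $\alpha M/4$.

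**Remark 2.** In Theorem 3 the utility depends on the prior, as version-space utilities in active learning do. It is observed along the learner's path but is not given in advance. In Theorem 2, only the prior is unknown.

## 5 Illustrative Example

**Actions, feedbacks and utility**

We illustrate the obstruction on the covering version of the problem, in which a target utility must be reached with as few actions as possible. The actions are the $K=1024$ elements of a finite field. Every polynomial of degree less than $8$ over this field is assigned one prize location.

In each episode, one of the $2^{80}$ polynomials is drawn uniformly. An action returns $\star$ if it is the prize location of this polynomial, and otherwise returns the value of the polynomial at that point. The utility is $h_8$ and the target is $9$, so the prize must be found. Since eight values determine the polynomial, Assumption 1 holds by the argument in Appendix C.

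**Results**

With the prior known, the greedy policy gains $1$ in every step and finishes in $9$ steps.

Now assign the prize locations independently and uniformly. If the polynomial has not occurred before, its prize location is uniform given the past, even to a learner who is told the polynomial. Finding the prize then takes at least $(K+1)/2$ steps on average. In each of the first $2^{79}$ episodes, the polynomial is new with probability at least $1/2$. Hence, for every learner, some assignment forces an expected average of at least $256$ steps over these episodes.

## 6 Related Work

Golovin and Krause (2011) introduce adaptive submodularity and analyze the greedy policy for a known prior. Two ingredients of our constructions go back to that paper. One is the adaptive submodularity of version-space reduction, which Lemma 3 extends to include the star count. The other is hiding a prize behind a map that is hard to read, which they use to prove computational hardness in the absence of adaptive submodularity. Our instances satisfy adaptive submodularity, and our bounds need no complexity assumption.

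Esfandiari et al. (2021) use observations that expose worthless actions to bound the number of adaptive rounds needed with a known prior. Our use of polynomials follows threshold secret sharing (Shamir, 1979). Regular tables are codes that are list decodable from erasures (Guruswami, 2003).

The closest learning results are those of Gabillon et al. (2013) and Tekin and van der Schaar (2015). The former assume independent binary feedbacks and known gains given the feedback. The latter allow general states and obtain gap-dependent bounds that sum over all states. Theorem 1 uses their principle, but is gap-free and counts only the states of one committed tree. Neither paper gives a lower bound for learning an approximation ratio.

A more recent line of work obtains $\sqrt n$ regret for broad classes of monotone stochastic optimization problems under semi-bandit feedback (Agarwal et al., 2024; Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026). These results concern independent random variables. Theorem 2 shows that adaptive submodularity cannot take the place of independence.

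For non-adaptive submodular maximization, Streeter and Golovin (2008) obtain polynomial $(1-1/e)$-regret against the best fixed set. Lin et al. (2015) learn greedy choices level by level, as TruML does. Balkanski et al. (2017) prove hardness of optimization from passively sampled sets, a difficulty that disappears when the learner chooses the sets. In cASB the learner chooses its own actions, and the difficulty lies in interpreting the feedback.

## 7 Conclusion

We showed that adaptive submodularity alone does not permit polynomial regret at any constant approximation ratio. The learning time is $q^{\Theta(k)}$, and learning one-step gains on a truncated tree attains the optimal exponent for large alphabets and small ratios.

Some finer questions remain. For small $q\ge3$, our exponents differ by a factor $O(\log(1/\alpha))$. For $q=2$, the order of the exponent lies between $\alpha^3k/\log(8/\alpha)$ and $\alpha k$. We also do not know whether a known utility makes binary feedback easier.

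# APPENDICES

## A Proof of Lemma 1

Call the policy $\pi$. Let $x_t$ be its state after $t<m$ steps, and let $u_t$ be its expected utility at that time. From $x_t$, run a deterministic optimal policy $\pi^*$ as though nothing had been observed, answering repeated actions from $x_t$. This adds at most $k$ actions, each in a state that contains $x_t$. By Assumption 1, the resulting set has expected utility at most $u_t+k\,\mathrm E[g^*_{x_t}]$.

The same set results from running $\pi^*$ first and then the first $t$ steps of $\pi$. Since gains are nonnegative, its expected utility is at least $\mathrm{OPT}$. Therefore,
$$u_{t+1}-u_t\ge\mathrm E[g^*_{x_t}]-\epsilon\ge(\mathrm{OPT}-u_t)/k-\epsilon.$$
Equivalently, $\mathrm{OPT}-u_{t+1}\le(1-1/k)(\mathrm{OPT}-u_t)+\epsilon$. Iterating from $u_0=0$ proves the lemma. ∎

## B Proof of Theorem 1

We have $\alpha\le1-e^{-m/k}\le m/k$. If $b=0$, then $n<8k^2KZ$ and $R_\alpha(n)\le mn\le mk\sqrt{8KZn}$, which suffices. Assume from now on that $b\ge1$, so that $b\ge n/(16k^2KZ)$ and $KZ\le n/8$.

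*Number of explorations.* Commitments are permanent. Thus, a state of size $t$ that is reached through committed actions is determined by its feedback sequence. No realization is consistent with two such states, because they give different feedbacks to the action at which they first diverge. There are consequently at most $\min(q^t,M)$ of them. The algorithm explores in at most $Z$ states, and hence in at most $KZb\le n/(8k^2)$ episodes.

*Accuracy.* When the algorithm explores at $x$, the conditional law of the realization given all its observations is $P(\cdot\mid\boldsymbol s\sim x)$. The sample for $(x,a)$ therefore lies in $[-1,1]$ and has conditional mean $g_{x,a}$.

Number the exploration states by their first visits, and put $\epsilon=2\sqrt{\log n/b}$. By the Azuma–Hoeffding inequality and a union bound, all completed sample means are within $\epsilon$ of their gains, except with probability $2KZe^{-b\epsilon^2/2}\le1/n$. Let $\epsilon_\rho\in[0,1]$ be the largest value of $g^*_x-g_{x,a}$ among the commitments $(x,a)$ made before episode $\rho$, or $0$ if there are none. Then
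$$\mathrm E[\epsilon_\rho]\le2\epsilon+1/n\le16k\sqrt{KZ\log n/n}+1/n. \tag{3}$$

*Utility.* We have $\log(1-1/k)\le-1/k-1/(2k^2)$, and $1-e^{-y}\ge3y/4$ on $[0,1/2]$. Hence
$$e^{-m/k}-(1-1/k)^m\ge e^{-1}\big(1-e^{-m/(2k^2)}\big)\ge\frac m{8k^2}.$$
Condition on the history before episode $\rho$. Consider the policy that follows the commitments and, from the first uncommitted state on, follows the greedy policy until it has selected $m$ actions. By Lemma 1, its expected utility is at least $(\alpha+m/(8k^2))\,\mathrm{OPT}-m\epsilon_\rho$.

TruML follows this policy until it explores. By (1), the gains it then forgoes total at most $m\,\mathrm{OPT}$. Summing over the episodes gives
$$R_\alpha(n)\le-\frac{mn}{8k^2}\mathrm{OPT}+m\sum_{\rho=1}^n\mathrm E[\epsilon_\rho]+m\,\mathrm{OPT}\cdot\frac n{8k^2}.$$
The first and last terms cancel, and (3) gives the regret bound. This bound is at most $n$ once $n/\log n\ge289k^4KZ$. Since $Z\le2q^{m-1}\le2q^{k\log(1/(1-\alpha))}$, the bound on $N_\alpha$ follows. ∎

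## C Proof of Lemma 2

Write the words as the rows of a table, and overwrite each entry by $\star$ independently with probability $p$. Let $P$ be the law of a uniformly chosen row, and let $J_\rho$ be the row index in episode $\rho$.

*Every such table gives an instance.* If a feasible state contains fewer than $d$ ordinary symbols, all its gains equal $1$, which is the largest possible value. Otherwise, exactly one row $\boldsymbol s$ is consistent with it. The gain of $a$ is then $\mathrm I(s_a=\star)$, in this state and in all its feasible extensions that omit $a$. Thus, Assumption 1 holds.

*The benchmark.* A policy that knows the table can select arbitrary actions until it has seen $d$ ordinary symbols, and then select starred actions, as long as its budget lasts. It earns at least $\min(k,Y)$, where $Y$ is the number of stars in the row.

Over the random table, $Y$ is binomial with mean $\mu\ge2k$. The inequality $(y-z)^+\le y^2/(4z)$ for $z>0$, with $y=\mu-Y$ and $z=\mu-k$, gives
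$$\mathrm E[\min(k,Y)]\ge k-\frac{\mu}{4(\mu-k)}\ge k-\frac12. \tag{4}$$

*The learner.* The index $J_\rho$ has occurred earlier with probability at most $n/M$, and the utility is always at most $k$. If the index is new, condition on all indices, the other rows and the learner's random seed. The star indicators of row $J_\rho$ are still independent, so each selected action is a star with conditional probability $p$. The expected utility in this case is at most $d+pk$.

Together with (4), this proves the claimed bound on average over the table, and hence for some table. ∎

## D Proof of Theorem 2

It suffices to construct instances with $K_0\le K$ actions. The remaining actions can be given constant feedback and be ignored by the utility. This preserves Assumption 1 and does not help the learner.

(i) Take $p=1/k$, $K_0=2k^2$ and $d=\lfloor\alpha k\rfloor-4$. Let $Q$ be the largest power of two not exceeding $q-1$, so that $Q\ge q/2\ge K_0$. Evaluate all polynomials of degree less than $d$ at $K_0$ distinct points of the field with $Q$ elements. This gives $M=Q^d$ words, any two of which agree in fewer than $d$ positions.

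For every $n\le M/k$, Lemma 2 gives $R_\alpha(n)/n\ge3/2$. Finally, $M/k\ge(q/2)^{d-1}\ge(q/2)^{\alpha k-6}$.

(ii) The claim is trivial if $\alpha^2(q-1)<100$. Otherwise, take $p=\alpha/4$, $K_0=\lceil8k/\alpha\rceil\le9k/\alpha$ and $d=\lceil\alpha k/4\rceil$. At most $\binom{K_0}d(q-1)^{K_0-d}$ words agree with a given word in $d$ or more positions. Choosing words greedily therefore gives
$$M\ge\frac{(q-1)^d}{\binom{K_0}d}\ge\Big(\frac{(q-1)d}{eK_0}\Big)^d\ge\Big(\frac{\alpha^2(q-1)}{100}\Big)^{\alpha k/4}.$$
For every $n\le\alpha M/4$, Lemma 2 gives $R_\alpha(n)/n\ge\alpha k/4-3/2>1$. ∎

## E Proof of Lemma 3

We have $\sum_tw_t=4L\ell+L(\ell+1)\le6L\ell$, and $0\le\varphi(x)\le\sigma(x)+L-1$ for feasible $x$. This proves the first statement. Assume now that the table is regular.

*Step 1: the gains of $\varphi$ decrease.* Let $x$ be feasible with $|x|\ge\ell$, so that $\varphi(x)=\sigma(x)+L-v(x)$. One more observation increases $\varphi$ by an amount in $[0,L]$.

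Fix $a\notin\mathrm{dom}(x)$. Among the $v=v(x)$ consistent rows, let $v_f$ be the number with symbol $f$ at $a$. The expected increase of $\varphi$ from selecting $a$ is
$$D_{x,a}=\sum_f\frac{v_f}v\big(\mathrm I(f=\star)+v-v_f\big)=\frac Uv,\qquad U:=v_\star+v^2-\sum_fv_f^2.$$
We claim that $U/v$ does not decrease when a row is added to a nonempty collection of rows. If the new row has symbol $f$ at $a$, then $v$ increases by $1$ and $U$ increases by $W=\mathrm I(f=\star)+2(v-v_f)$. It is enough to show that $U\le vW$. We have
$$U=(v-v_f)(v+v_f)+\Big(v_\star-\sum_{f'\ne f}v_{f'}^2\Big).$$
The first term is at most $2v(v-v_f)$. The second is at most $v$ if $f=\star$, and at most $v_\star-v_\star^2\le0$ otherwise. This proves the claim. Extending a state only removes rows, so
$$0\le D_{x',a}\le D_{x,a}\le L\quad\text{for feasible }x'\supseteq x\text{ and }a\notin\mathrm{dom}(x'). \tag{5}$$

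*Step 2: the increments of $r$ lie in $[0,4L]$.* Let $\delta_t=\gamma_{t+1}-\gamma_t=\mathrm I(\ell\le t<2\ell)/\ell$. If $|x|=t$ and $x'$ is a feasible extension of $x$ by one observation, then
$$r(x')-r(x)=w_t+\gamma_{t+1}\big(\varphi(x')-\varphi(x)\big)+\delta_t\varphi(x). \tag{6}$$
For $t<\ell$, this equals $4L$. For $t\ge\ell$, the three terms are nonnegative and are at most $2L$, $L$ and $L$, respectively. For the last term we use that $\varphi(x)/\ell\le(2\ell+L-2)/\ell\le L$ when $t<2\ell$.

*Step 3: the gains of $r$ decrease.* Let $G_{x,a}$ be the gain for the unscaled utility $r$. It suffices to compare $x$ with a feasible extension $x'$ by one observation, for $a\notin\mathrm{dom}(x')$.

If $t<\ell$, then $G_{x,a}=4L\ge G_{x',a}$ by Step 2. If $t\ge\ell$, then (6) gives
$$G_{x,a}=w_t+\gamma_{t+1}D_{x,a}+\delta_t\varphi(x).$$
For $t\ge2\ell$ this equals $D_{x,a}$, and (5) applies. For $\ell\le t<2\ell$, we use (5), $\delta_{t+1}\le\delta_t=1/\ell$ and $\varphi\ge0$ to obtain
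$$G_{x',a}-G_{x,a}\le-\frac{2L}\ell+\delta_{t+1}D_{x',a}+\delta_t\big(\varphi(x')-\varphi(x)\big)\le0.$$
Dividing by $4L$ gives an instance. ∎

## F Proof of Theorem 3

Fix a learner and $n\le e^\Gamma$. As in Appendix D, we use only $K_0=\lceil2k/p\rceil\le17k/\alpha$ actions. Set
$$L=\lceil20\Lambda/\eta\rceil,\qquad\ell=\lfloor pk/(7L)\rfloor,\qquad M=\lfloor e^{4\Gamma}\rfloor.$$
Since $p\le\eta\le\Lambda\le\Gamma$, we have $20\le L\le21\Lambda/\eta\le21/p^2$ and $pk/(7L)\ge16\Gamma/\eta\ge16$. Hence
$$\ell\ge\max\Big(16,\frac{pk}{14L}\Big),\qquad\eta\ell\ge8\Gamma,\qquad7L\ell\le pk. \tag{7}$$

Draw a table with $M$ rows and independent entries. Each entry is $\star$ with probability $p$, and is otherwise a uniform ordinary symbol. Every symbol thus has probability at most $e^{-\eta}$. Let $J_\rho$ be the row index in episode $\rho$.

We work with the unscaled utility $r$ of (2), which is defined for every table. By Lemma 3 and (7), feasible states of size at most $k$ satisfy
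$$0\le r(x)\le\sigma(x)+pk\le2k. \tag{8}$$

*The table is regular with high probability.* Any given $L+1$ rows agree on $\ell$ given positions with probability at most $e^{-\eta L\ell}$. Moreover, $M\le e^{\eta\ell/2}$. Since $K_0\le3k/p$ and $p\le1/8$,
$$eK_0/\ell\le42eL/p^2\le882e/p^4\le p^{-8}.$$
The table is therefore irregular with probability at most
$$\binom{K_0}\ell M^{L+1}e^{-\eta L\ell}\le\exp\Big(\ell\Big[8\Lambda-\frac{\eta(L-1)}2\Big]\Big)\le e^{-\Lambda\ell}\le p^2. \tag{9}$$

*The benchmark.* A policy that knows the table selects $\ell$ fixed actions. Over the random table, these identify the row except with probability at most $Me^{-\eta\ell}\le p^2$. The policy then selects starred actions while any remain, and fills the rest of its budget arbitrarily.

Since $k\ge2\ell$, we have $\gamma_k=1$. If the row is identified and contains $Y$ stars, the utility is thus at least $\ell+\min(k-\ell,Y)\ge\min(k,Y)$. By (4),
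$$\mathrm E[\mathrm{OPT}]\ge k-\tfrac12-p^2k\ge3k/4. \tag{10}$$

*The learner.* The observed utilities could leak information about other rows through $v(x)$. To control this, consider an auxiliary run with the same table, indices and random seed. In this run the learner is shown the utility $\bar r$, obtained from (2) by replacing $v(x)$ with $1$. The function $\bar r$ does not depend on the table, and it also satisfies (8).

The indices $J_1,\dots,J_n$ contain a repetition with probability at most $n^2/(2M)\le e^{-2\Gamma}\le p^2$. Condition on distinct indices and fix an episode $\rho$. Condition further on the seed and on all rows other than $J_\rho$. In the auxiliary run, every entry revealed in this episode is a fresh independent draw. This has two consequences.

- The expected number of stars selected is at most $pk$. By (8), the expected value of $\bar r$ at the end of the episode is at most $2pk$.
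- The probability that $\ell$ entries are revealed and the first $\ell$ all match a given other row is at most $e^{-\eta\ell}$.

By a union bound, such a match occurs for some episode and some other row with probability at most $nMe^{-\eta\ell}\le e^{-3\Gamma}\le p^2$.

Suppose that there is neither a repetition nor a match. Then every visited state of size at least $\ell$ has $v(x)=1$, and every smaller state has $\gamma_{|x|}=0$. Hence $r=\bar r$ along the whole auxiliary run, and the true run coincides with it. By (8), the learner's expected total utility is at most
$$2pkn+2p^2\cdot2kn\le2.5\,pkn. \tag{11}$$

*Conclusion.* Since $\alpha=8p$, (10) and (11) show that the $\alpha$-regret averaged over the table is at least $3.5\,pkn$. By (8) and (9), irregular tables contribute at most $2knp^2\le pkn/4$ to this average. Some regular table therefore has $\alpha$-regret at least $3pkn$. By Lemma 3, dividing the utility by $4L$ gives an instance, on which
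$$R_\alpha(n)\ge\frac{3pkn}{4L}\ge\frac{21\ell n}4>n.$$
This holds for every $n\le e^\Gamma$, so $N_\alpha>e^\Gamma$. ∎

## G Proof of Corollary 1

For $\alpha\le1-1/e$, we have $\log\frac1{1-\alpha}\le\frac e{e-1}\alpha$. Moreover, $\log\frac1{1-\alpha}=(1+o(1))\alpha$ as $\alpha\to0$. The remaining factors in Theorem 1 contribute $O(1+\log_qk)$ to $\log_qN_\alpha$. This gives all three upper bounds.

For the lower bound in (ii), let $p=\alpha/8$ and consider two cases.

- If $q>p^{-6}$, then $\alpha^2(q-1)/100\ge\sqrt q$. Theorem 2(ii) gives $\log_qN_\alpha\ge\alpha k/8-1$.
- If $3\le q\le p^{-6}$, then $\eta\ge\max(\log2,\frac16\log q)$, so $\Gamma=\Omega(\alpha k\log q/\Lambda)$. Since $\Lambda\le\log(8k)$, the condition $\Gamma\ge\Lambda$ holds when $C$ is large enough, and Theorem 3 applies.

The lower bound in (i) follows from (ii) when $q\ge3$, and from Theorem 3 with $\eta\ge p$ when $q=2$. Finally, Theorem 2(i) gives $\log_qN_\alpha\ge(\alpha k-6)(1-\log_q2)$, which proves the lower bound in (iii). ∎
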